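# The range of the worst case gaps of 1/k knapsack facets

Claude

*Autonomous unpublished manuscript*

**Abstract** Shim, Chopra and Cao measure a facet of the master knapsack polytope of order $n$ by the worst case gap that opens when this one facet is deleted. They bound the gap of the regular $1/k$-facets by $1+1/k$. We show how far arbitrary $1/k$-facets can depart from this value. Every $1/k$-facet has gap at least $1+5^{-k/4}/(24k^3)$, and for every large $k$ some $1/k$-facet has gap at most $1+2^{-k/500}$. Every $1/k$-facet has gap at most $1+O((\log\log k)^3/(\log k)^2)$, and for infinitely many $k$ of each parity some $1/k$-facet has gap $1+\Omega(1/(\log k)^2)$. Both kinds of examples exist whenever $n$ is large enough in terms of $k$. For the regular facets, the order $1/k$ cannot be improved.

**Mathematics Subject Classification** 90C10 · 90C27

## 1 Introduction

Let $n\ge3$ and $\lambda=(1/n,2/n,\dots,n/n)$. The *master knapsack polytope* is
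$$P_n=\operatorname{conv}\{t\in\mathbb Z^n_+:\lambda t=1\}.$$
Its facets other than non-negativity constraints are the *knapsack facets*, which we simply call facets. We write them as $\xi t\le1$ with $\xi_1=0$ and $\xi_n=1$. A facet is a *$1/k$-facet* if $k$ is the least common denominator of its coefficients other than $1/2$.

Adapting a measure of Goemans [5], Shim, Chopra and Cao [9] define the *$\xi$-relaxation gap* as
$$1+\varepsilon(\xi)=\max\{\xi t:\ t\ge0,\ \lambda t=1,\ \eta t\le1\text{ for every facet }\eta\ne\xi\}.\tag{1}$$
They compute it for the 1-facets and for certain $1/3$- and $1/4$-facets, and they show that it is below $3/2$ whenever $k>1$. For the regular $1/k$-facets of Aráoz et al. [2] they prove $\varepsilon<1/k$, and $\varepsilon\le1/(2k)$ if $k$ is odd. They present these bounds as evidence that strength decreases with $k$ and is greater for even $k$.

We ask what $k$ says about the gap of an arbitrary facet. Our results are as follows.

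1. Every $1/k$-facet has $\varepsilon\ge5^{-k/4}/(24k^3)$ (Theorem 3.1).
2. For every large $k$ and all $n\ge n_0(k)$, some $1/k$-facet has $\varepsilon\le2^{-k/500}$ (Theorem 6.1).
3. Every $1/k$-facet with $k\ge3$ has $\varepsilon=O((\ln\ln k)^3/(\ln k)^2)$, uniformly in $n$ (Theorem 4.3).
4. For infinitely many $k$ of each parity and all $n\ge n_0(k)$, some $1/k$-facet has $\varepsilon=\Omega(1/(\ln k)^2)$ (Theorem 7.1).
5. The two bounds of [9] on $\varepsilon$ for regular facets are tight within a factor of 12 (Theorem 3.2).
6. For fixed small $\delta>0$ and large $n$, the number of facets with $\varepsilon\ge\delta$ lies between $n^{c/\sqrt\delta}$ and $n^{3\sqrt{\ln(2/\delta)/\delta}}$, where $c>0$ is absolute (Theorem 7.2).

Thus the weakest $1/k$-facets have $\varepsilon=2^{-\Theta(k)}$, and the exponent 2 in the third result is optimal. Neither conclusion depends on parity. For large $k$, to guarantee that a $1/k$-facet is stronger than all facets with denominators beyond some threshold, the threshold must be doubly exponential in $k$, and this suffices (Corollary 7.3). Our examples are asymptotic, and their constants are not optimized. Whether the factor $(\ln\ln k)^3$ is needed remains open.

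Section 2 sets up the certificates. Sections 3 and 4 prove the general bounds. Section 5 builds two families of facets from one chain of equations, and Sects. 6 and 7 estimate their gaps.

The closest earlier work is [9], whose method of primal and dual certificates we follow. Chopra, Shim and Steffy [3,4] study the description, separation and shooting size of $1/k$-facets for small $k$. We know of no published bound on (1) for arbitrary $1/k$-facets that tends to 1 with $k$, and of no published lower bound in terms of $k$. Bounding denominators through determinants is standard; see Köppe and Zhou [8, Appendix B] for the group problem. In Sect. 5 a convex weight selects a few solutions of a linear equation. This is the idea of combinatorial degeneration, which goes back to Strassen [10]; see [7] for a recent use.

## 2 Knapsack facets and certificates for the gap

### 2.1 Characterization of the facets

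We give every coefficient vector an extra component $\eta_0=0$. Let $Q$ be the polytope of all $\eta$ with $\eta_1=0$ and
$$\eta_i+\eta_{n-i}=1\qquad(0\le i\le n),\tag{2}$$
$$\eta_h+\eta_i+\eta_j\le1\qquad(h,i,j\ge0,\ h+i+j=n).\tag{3}$$
Given (2), the constraints (3) say that $\eta$ is superadditive.

**Theorem 2.1** (Gomory [6], Aráoz [1]; see [9, Theorem 2.1]) *The knapsack facets are the vertices of $Q$.*

A *packing* is a multiset of indices with sum at most $n$. We identify it with its multiplicity vector $s$, ignoring the index 0. Its *slack* at $\eta$ is $1-\eta s$, and it is *tight* if the slack is zero. A vector $\eta\ge0$ is *valid* if no packing has negative slack.

All vectors in $Q\cup\{\lambda\}$ are superadditive, non-decreasing and valid. A facet satisfies $\xi_i\le1/\lfloor n/i\rfloor\le2\lambda_i$, so $0\le\varepsilon(\xi)\le1$.

### 2.2 Two lemmas on certificates

The *competitors* of a facet $\xi$ are $\lambda$ and the facets other than $\xi$.

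**Lemma 2.2** *Let $t$ be optimal in (1) and let $\varepsilon=\varepsilon(\xi)$.*

*(a) We have $\xi\le(1+\varepsilon)\eta$ for some convex combination $\eta$ of competitors.*

*(b) Every valid $\eta$ satisfies $\eta t\le1+\varepsilon(1-n\eta_1)$. If some packing is tight for $\eta$ but not for $\xi$, then $\eta t\le1$.*

*Proof* Part (a) is linear programming duality for (1). The multiplier of $\lambda$ is non-negative because every facet has first coefficient zero.

For (b), duality over $P_n$ shows that $\eta$ is dominated by a combination of $\lambda$ and the facets with non-negative weights of total at most 1. By the first coordinate, the weight of $\lambda$ is at least $n\eta_1$. Increase that weight until the total is 1. If $\beta$ is the weight of $\xi$, then $\eta t\le1+\beta\varepsilon$ and $\beta\le1-n\eta_1$. A packing that is tight for $\eta$ but not for $\xi$ forces $\beta=0$. □

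Let $\sigma(\xi)$ be the least positive slack of $\xi$ in (3). It exists because $\xi_1=0$ and $\xi_n=1$ rule out additivity. For a list $s^1,\dots,s^N$ of packings that are tight for $\xi$, define the *total slack*
$$E(\eta)=\sum_{j=1}^N(1-\eta s^j).$$

**Lemma 2.3** *If $\|\eta-\xi\|_\infty\le L\,E(\eta)$ for every competitor $\eta$, then $\varepsilon(\xi)\ge\sigma(\xi)/(3LN)$.*

*Proof* Each competitor $\eta$ is tight on some constraint (3) on which $\xi$ is not. For a facet this holds because a vertex is determined by its tight constraints. For $\lambda$ it holds because all of (3) is tight. Hence $\|\eta-\xi\|_\infty\ge\sigma(\xi)/3$.

Let $\bar s$ be the average of the list and put $\delta=\sigma(\xi)/(3LN)$. Then $\xi\bar s=1$, while $\eta\bar s\le1-\delta$ for every competitor. Lemma 2.2(a) gives $1\le(1+\varepsilon)(1-\delta)$, so $\varepsilon\ge\delta$. □

A *level* of $\xi\in Q$ is a maximal interval $[a,b]\subseteq\{0,\dots,n\}$ on which $\xi$ is constant. For each level of value at most $1/2$, we call $\{a,n-b\}$ a *level packing*. It is tight for $\xi$, and its slack at $\eta\in Q\cup\{\lambda\}$ is $\eta_b-\eta_a$. Together with (2), this gives the following fact.

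**(L)** *If the list contains all level packings, then $\eta$ varies by at most $E(\eta)$ on each level. Moreover, $|\eta_i-\xi_i|\le E(\eta)$ whenever $\xi_i\in\{0,\frac12,1\}$.*

## 3 Lower bounds for the ξ-relaxation gap

### 3.1 Arbitrary 1/k-facets

**Theorem 3.1** *Every $1/k$-facet satisfies $\varepsilon(\xi)\ge5^{-k/4}/(24k^3)$.*

*Proof* Let $a_1,\dots,a_m$ be the left ends of the levels with values in $(0,1/2)$. Then $m\le(k-1)/2$. For $y\in\mathbb R^m$, let $H(y)$ be the vector that equals $y_j$ on the level of $a_j$, equals $-y_j$ on the level of $n-a_j$, and is zero elsewhere.

Evaluating the left side of a tight constraint (3) at $H(y)$ gives an integer linear form in $y$ of $\ell_1$-norm at most 3. These forms have rank $m$. Otherwise $\xi\pm H(y)\in Q$ for some small $y\ne0$, contrary to Theorem 2.1.

Choose $m$ independent forms and divide each by the greatest common divisor of its coefficients. The resulting integer matrix $M$ has rows of Euclidean norm at most $\sqrt5$. By Cramer's rule and Hadamard's inequality, the entries of $M^{-1}$ have absolute value at most $5^{(m-1)/2}$.

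List the $m$ corresponding packings and the level packings, so that $N\le2m+2\le2k$. For a competitor $\eta$, put $y_j=\eta_{a_j}-\xi_{a_j}$ and $E=E(\eta)$. By (L), $\|\eta-\xi-H(y)\|_\infty\le E$. Therefore $\|My\|_\infty\le4E$, and
$$\|\eta-\xi\|_\infty\le\bigl(1+4m\,5^{(m-1)/2}\bigr)E\le2k\,5^{k/4}E.$$
For $m=0$ this follows directly from (L). Since $\sigma(\xi)\ge1/(2k)$, Lemma 2.3 finishes the proof. □

### 3.2 The regular 1/k-facets

Let $n=kd$ with $k,d\ge3$, let $q=\lceil k/2\rceil-1$, and let $a$ be an integer with $(n-d+1)/2\le a\le(n+1)/2$. The corresponding *regular* facet has $\xi_i=\min\{\lfloor i/d\rfloor,q\}/k$ for $i<a$ and $\xi_i=1/2$ for $a\le i\le n-a$. Its other coefficients are given by (2).

**Theorem 3.2** *A regular $1/k$-facet has $\varepsilon\ge1/(12k)$ if $k$ is even, and $\varepsilon\ge1/(24k)$ if $k$ is odd.*

*Proof* Use the following tight packings, omitting the last if $a>n/2$.

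| Packing | Slack at $\eta$ |
|---|---|
| $k$ copies of $d$ | $1-k\eta_d$ |
| $n-qd+1$ and $q-1$ copies of $d$ | $\eta_{qd-1}-(q-1)\eta_d$ |
| $n-a+1$ and $q$ copies of $d$ | $\eta_{a-1}-q\eta_d$ |
| two copies of $a$ | $1-2\eta_a$ |

Let $\eta$ be a competitor with total slack $E$, and suppose $\xi_i=m/k$ with $m\le q$. Then $\eta_i\ge m\eta_d\ge m/k-E$.

If $m<q$, superadditivity gives $\eta_i\le\eta_{qd-1}-(q-1-m)\eta_d$. If $m=q$, then $\eta_i\le\eta_{a-1}$. In both cases $\eta_i\le m\eta_d+E\le m/k+E$.

The last packing handles $a\le i\le n-a$, and (2) handles the remaining indices. So Lemma 2.3 applies with $L=1$ and $N\le4$. Finally, $\sigma\ge1/k$ for even $k$ and $\sigma\ge1/(2k)$ for odd $k$. □

## 4 A global upper bound in terms of k

Fix a $1/k$-facet $\xi$ and an optimal $t$ in (1). Put $\varepsilon=\varepsilon(\xi)\in(0,1]$ and $\Lambda=\ln(2/\varepsilon)$.

Call an index $b$ with $2\le b<n/2$ an *atom* if $\xi_b>\xi_i+\xi_{b-i}$ for all $0<i<b$. Let $b_1<\dots<b_m$ be the atoms, and put $v_j=\xi_{b_j}$ and $v_0=0$. Taking $i=1$ shows that $v_0<v_1<\dots<v_m\le1/2$. We first show that $t$ must put weight on every atom.

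**Lemma 4.1** *For $1\le j\le m$ we have $\varepsilon\le t_{b_j}(v_j-v_{j-1})$.*

*Proof* Write $b=b_j$, and choose $0<i<b$ to minimize $\gamma=\xi_b-\xi_i-\xi_{b-i}$. Then $0<\gamma\le\xi_b-\xi_{b-1}\le v_j-v_{j-1}$. Obtain $\eta$ from $\xi$ by subtracting $\gamma$ at $b$ and adding $\gamma$ at $n-b$.

To see that $\eta$ is valid, it suffices to consider a packing that contains $n-b$. This index occurs once, and the other indices sum to at most $b$. Either they consist of $b$ alone, or they are all smaller than $b$. In both cases their $\eta$-value is at most $\xi_b-\gamma$, in the second case by superadditivity.

The packing $\{i,b-i,n-b\}$ is tight for $\eta$ but not for $\xi$. Lemma 2.2(b) gives $1\ge\eta t\ge1+\varepsilon-\gamma t_b$. □

**Lemma 4.2** *If $m\ge1$, then $v_1\ge\varepsilon^2/2$ and $m\le2\sqrt{\Lambda/\varepsilon}$.*

*Proof* Write $b=b_1$, $v=v_1$ and $\rho=nv/b$. Lemma 4.1 and $\lambda t=1$ give $\varepsilon\le t_bv\le\rho$. Define
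$$\eta_i=\frac{\max\{\xi_i,\ vi/b\}}{1+v}.$$
In any packing, let $B$ be the sum of the indices for which $vi/b>\xi_i$. Replace these indices by $\lfloor B/b\rfloor$ copies of $b$, which have $\xi$-value at least $vB/b-v$. Validity of $\xi$ for the new packing shows that $\eta$ is valid.

Since $n\eta_1=\rho/(1+v)$, Lemma 2.2(b) gives
$$\frac{1+\varepsilon}{1+v}\le\eta t\le1+\varepsilon-\frac{\varepsilon\rho}{1+v}.$$
Hence $\varepsilon^2\le\varepsilon\rho\le(1+\varepsilon)v\le2v$.

By Lemma 4.1 and the bound just proved,
$$\sum_{j=1}^m\frac{v_j}{v_j-v_{j-1}}\le\frac{\xi t}{\varepsilon}\le\frac2\varepsilon,\qquad
\sum_{j=1}^m\frac{v_j-v_{j-1}}{v_j}\le1+\ln\frac{v_m}{v_1}\le2\Lambda.$$
The Cauchy–Schwarz inequality gives $m^2\le4\Lambda/\varepsilon$. □

**Theorem 4.3** *Every $1/k$-facet satisfies*
$$\ln(k/2)\le4\,\varepsilon^{-1/2}\bigl(\ln(2/\varepsilon)\bigr)^{3/2}.\tag{4}$$
*In particular, $\varepsilon=O((\ln\ln k)^3/(\ln k)^2)$ for $k\ge3$, with an absolute constant.*

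*Proof* Every index $2\le i<n/2$ that is not an atom has a splitting $\xi_i=\xi_h+\xi_{i-h}$ with $0<h<i$. By induction there are vectors $c(i)\in\mathbb Z_+^m$, for $0\le i<n/2$, with $\xi_i=c(i)\cdot(v_1,\dots,v_m)$. Here $c(0)=c(1)=0$, and $c(b_j)$ is the $j$th unit vector.

For $y\in\mathbb R^m$, form the vector with components $c(i)\cdot y$ for $i<n/2$, and extend it by (2). Require equality in every constraint (3) that is tight for $\xi$. This gives equations $r\cdot y=r_0$ with
$$r\in\mathbb Z^m,\qquad 2r_0\in\mathbb Z,\qquad \sum_j|r_j|v_j\le\tfrac32.$$
Since $\xi$ is a vertex, their only solution is $y=(v_1,\dots,v_m)$.

Choose $m$ independent equations, and let $D$ be the absolute value of their determinant, with $D=1$ if $m=0$. Multiply column $j$ by $v_j$ and apply Hadamard's inequality. By Lemma 4.2,
$$D\le\prod_{j=1}^m\frac3{2v_j}\le(3/\varepsilon^2)^m\le\exp(2\Lambda m).$$
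By Cramer's rule $2D\xi$ is integral, so $k\le2D$. The bound on $m$ now gives (4).

For the last assertion we may assume $\varepsilon\ge(\ln k)^{-2}$. Then $\Lambda=O(\ln\ln k)$, and (4) gives the claim. □

## 5 Two families of knapsack facets

Both families come from a chain of tight packings along which a perturbation is halved at every step. If the chain is fixed at its far end, it admits a perturbation that is feasible up to an exponentially small error. This gives a weak facet. If it is fixed at its start, errors are damped while denominators double. This gives a strong facet with a large denominator.

From now on $K$ is a sufficiently large integer, and all constants in $O(\cdot)$ are absolute.

### 5.1 A set of integers with controlled triple sums

Choose $r$ with $3r\equiv K\pmod7$. The *class* of an integer $u$ is $u-r$ modulo 7. Let $d$ be any integer with $K/480-9\le d\le K/480$.

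Let $x_1$ be the least integer of class 2 that is at least $0.345K$. Define $x_2,x_3,\dots$ by the periodic increments $6,3,5,6,3,5,\dots$, and put $z_l=K-2x_l$. Set
$$X=\{x_1,\dots,x_d\}\subset[0.345K,0.355K],\qquad Z=\{z_1,\dots,z_d\}\subset[0.29K,0.31K],$$
$$R=\{u\in\mathbb Z\text{ of class }0:\ 0.29K\le u\le0.4K\}.$$
The classes of the $x_l$ run through $2,1,4$, and those of the $z_l$ run through $3,5,6$. Also $x_{l+3}=x_l+14$.

Choose $f\in[0.29K,0.355K]$ with $f\equiv0\pmod7$ and $f\equiv K\pmod3$ as follows. If $7\mid K$, take $f\in R$. Otherwise take $f$ among the $x_l$ and $z_l$ with $d-8\le l\le d$. These eighteen points realize every combination of a non-zero class and a residue modulo 3.

Put $e=(K-f)/3$. Then $e$ has class 0 and $0.215K\le e\le0.237K$. Let
$$S=R\cup X\cup Z\cup\{e,2e\}.$$

A *triple* is a multiset of three points of $S$. For a function $y$ on $S$, we write $y(T)$ for its sum over the triple $T$. The *chain triples* are
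$$(x_l,x_l,z_l)\quad(1\le l\le d),\qquad(x_{l-1},\,2x_l-x_{l-1},\,z_l)\quad(2\le l\le d).$$
Note that $2x_l-x_{l-1}\in R$.

**Lemma 5.1** *Every triple with sum $K$ has one of the following types:*

*(i) three points of $R\cup\{e\}$;*

*(ii) $(2e,e,f)$;*

*(iii) $(x_l-\delta,x_l+\delta,z_l)$ with $\delta\ge0$, where the first two points lie in $X\cup R$, are at most $0.365K$, and are not both in $R$.*

*In type (iii), either the triple is a chain triple and $\delta\le6$, or $x_l+\delta=x_{l+2}$ and $8\le\delta\le11$, or $\delta\ge14$.*

*Proof* If the triple contains $2e$, its other points sum to at most $0.57K$. One of them is therefore $e$, which gives type (ii).

Otherwise, use the fact that the three classes sum to 0. If one class is 0, then either we have type (i), or the other two points are some $x_i$ and $z_l$. In the latter case the point of class 0 is $2x_l-x_i\in[0.335K,0.365K]$. If no class is 0, the ranges of $X$ and $Z$ force two points in $X$ and one in $Z$. Both of these cases have type (iii).

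Two distinct members of $\{1,2,4\}$ have their sum outside this set. So if $x_l\pm\delta$ both lie in $X$, they have the class of $x_l$, and $14\mid\delta$.

If only one of them, $x_i$, lies in $X$, its class is twice that of $x_l$. Hence $i\equiv l-1\pmod3$. Then $\delta\in\{3,5,6\}$ for $i=l-1$, $\delta\in\{8,9,11\}$ for $i=l+2$, and $\delta\ge17$ otherwise. □

### 5.2 Values and sizes

Each variant of the construction has offsets $\theta$, thresholds $\tau_l$ and a *closing triple*.

- **Weak variant.** Put $\theta=0$. Put $\tau_{d-2}=4$, and $\tau_l=5/2$ for all other $l$. The closing triple is $(2x_{d-2}-x_d,\,x_d,\,z_{d-2})$. Its first point lies in $R$.
- **Strong variant.** Put $\theta(z_l)=2^{-l}$, $\theta(x_l)=-2^{-l-1}$, $\theta=0$ on $R\cup\{e\}$, and $\theta(2e)=-\theta(f)$. Put $\tau_l=5/2$ for all $l$. The closing triple is $(z_1,z_1,K-2z_1-1)$. Its last point lies in $R$ and equals $0.38K+O(1)$.

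The *basic* triples are those of types (i) and (ii), the chain triples, and the closing triple. Define
$$w(u)=u+\theta(u),\qquad v(u)=\frac{w(u)-\theta(f)}{K-3\theta(f)}.$$
Here $|\theta(f)|\le2^{8-d}$, and $w$ increases by at least $1/2$ between consecutive points of $S$. The numbers $v(u)\in(0,1/2)$ will be the coefficients of the facet. They satisfy
$$v(2e)=2v(e),\qquad1-v(T)=\frac{K-w(T)}{K-3\theta(f)}.\tag{5}$$

To decide where these coefficients occur, put $\varphi(u)=\min\{1,2^{-3-(u-x_1)/7}\}$ and
$$p(u)=\begin{cases}-10&\text{if }u>0.37K,\\4-\tau_l\varphi(x_l)&\text{if }u=z_l,\\\varphi(u)-2&\text{otherwise,}\end{cases}
\qquad\alpha(u)=\frac{w(u)+p(u)/200}{K}.$$
A triple $T$ *fits* if $\alpha(T)\le1$, that is, if $K-w(T)\ge p(T)/200$. We always have $|p(T)|/200\le0.15$.

**Lemma 5.2** *Every basic triple fits and has $w(T)=K$. Every fitting triple has $w(T)=K$ or $w(T)\le K-2^{-112}$. In the weak variant, every fitting triple that is not basic has $w(T)\le K-1$.*

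*Proof* The equation $w(T)=K$ for basic triples follows from the definitions. Types (i) and (ii) and the strong closing triple have $p(T)<0$. For type (iii),
$$p(T)=(F-\tau_l)\varphi(x_l),\qquad F=\frac{\varphi(x_l-\delta)+\varphi(x_l+\delta)}{\varphi(x_l)}.$$
We have $F=2^{\delta/7}+2^{-\delta/7}$ for $\delta\le21$, and $F\ge8$ for larger $\delta$. Thus $F<5/2$ for $\delta\le6$, $2.6<F<4$ for $8\le\delta\le11$, and $F>4$ for $\delta\ge14$.

By Lemma 5.1, a triple with sum $K$ has $p(T)<0$ if it is basic and $p(T)>0$ otherwise. This proves the first assertion. Since $w(T)$ is an integer in the weak variant, it also settles that variant.

Now consider the strong variant. Suppose first that the points of $T$ do not sum to $K$. We claim that $w(T)=K$ or $|w(T)-K|\ge1/4$, which suffices.

- If $T=(2e,e,u)$, then $w(T)-K=w(u)-w(f)$. Any other triple containing $2e$ has $w(T)>K+1$.
- If $2e\notin T$, then $\theta(T)\ge-3/4$, and the claim is clear unless $\theta(T)>3/4$. In that case $T$ has two points in $Z$. If the third is in $X\cup Z$, then $w(T)\le0.975K+2$. Otherwise both points of $Z$ equal $z_1$, and $w(T)$ is an integer.

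It remains to treat a fitting triple of type (iii) that is not basic. Let $x_i$ be its smallest point in $X$. Since $F>2.6$, we have $p(T)\ge F\varphi(x_l)/26\ge\varphi(x_i)/26$. Also $\varphi(x_i)\ge2^{-3-6i/7}$. Therefore
$$2^{-i}\ge-\theta(T)=K-w(T)\ge p(T)/200\ge2^{-16-6i/7}.$$
It follows that $i\le112$ and that $K-w(T)\ge2^{-112}$. □

The function $\alpha$ is positive and strictly increasing. It satisfies $\alpha(2e)<2\alpha(e)<1/2$, and $\alpha(u)+\alpha(u')>1/2$ unless $u=u'=e$. Take a sufficiently small $\gamma>0$, independent of $n$. For large $n$, choose any integers
$$(\alpha(u)-\gamma)n\le a(u)\le\alpha(u)n\qquad(u\in S).\tag{6}$$
Then $a/n$ has the properties just listed for $\alpha$, and $a(e)\ge2$. Moreover, $T$ fits if and only if $a(T)\le n$.

An index $i$ with $a(e)\le i<n/2$ lies on *step* $u$ if $u$ is the largest point with $a(u)\le i$. For $y:S\to\mathbb R$, let $\xi^y$ equal 0 below $a(e)$ and $y(u)$ on step $u$. Extend it by (2).

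**Lemma 5.3** *Let $y:S\to[0,1/2]$ be non-decreasing, with $y(2e)=2y(e)$ and with $y(T)\le1$ for every fitting triple. Then $\xi^y\in Q$. In particular $\xi^v\in Q$, and $\sigma(\xi^v)=\Omega(1/K)$.*

*Proof* The vector $\xi^y$ is non-decreasing. Consider (3) with $h\le i\le j$.

- If $h<a(e)$, the slack is $\xi^y_{h+i}-\xi^y_i\ge0$.
- If $h\ge a(e)$ and $j\ge n/2$, then $h$ and $i$ both lie on step $e$, and $h+i>a(2e)$. The slack is $\xi^y_{h+i}-y(2e)\ge0$.
- Otherwise the three steps form a fitting triple $T$, and the slack is $1-y(T)\ge0$.

For $y=v$, the hypotheses follow from (5) and Lemma 5.2. These also bound the positive slacks in the third case. In the first two cases the slack is a difference of two coefficients of $\xi^v$, and distinct coefficients differ by at least $1/(3K)$. □

### 5.3 The facet property

**Lemma 5.4** *There is a list $\mathcal T$ of $O(K)$ basic triples with the following property. Suppose that $y:S\to\mathbb R$ satisfies*
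$$|y(2e)-2y(e)|+\sum_{T\in\mathcal T}|y(T)|\le E.$$
*In the strong variant, $\|y\|_\infty=O(E)$. In the weak variant, $E=0$ implies $y=0$.*

*Proof* We build the list in four steps, allowing repetitions.

*Step 1: the middle of $R$.* Let $u_0\in R$ be nearest to $K/3$. Choose $h=7\cdot2^q$ with $q$ an integer and $0.01K<h\le0.02K$. Put $I=R\cap[u_0-h,u_0+h]$.

Bisect $I$ repeatedly until all its points have been reached. Whenever $[u,u']$ is bisected at $m$, list $(u,u',K-2m)$ and $(m,m,K-2m)$. Both triples lie in $R$, and their $y$-sums differ by $y(u)+y(u')-2y(m)$.

Let $\ell$ be the affine function that agrees with $y$ at the ends of $I$. At each bisection, $|y-\ell|$ at the midpoint exceeds its maximum at the two ends by at most the sum of $|y(T)|$ over the two new triples. Hence $|y-\ell|\le E$ on $I$.

The listed triple $(u_0,u_0,K-2u_0)$ lies in $I$, so $\ell(K/3)=O(E)$. Let $B$ be the slope of $\ell$ and put
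$$g(u)=y(u)-B\,(w(u)-K/3).$$
Then $g=O(E)$ on $I$, and $g(T)=y(T)$ for every basic triple.

*Step 2: the rest of $R\cup\{e\}$.* Write each remaining point $u$ of this set as $K-u'-u''$, where $u',u''$ have class 0 and $|u'-u''|\le7$. Both $u'$ and $u''$ lie in $R$. List $(u,u',u'')$.

The distances of $u'$ and $u''$ from $K/3$ are at most $|u-K/3|/2+7/2$. So a bounded number of these reductions leads into $I$. Hence $g=O(E)$ on $R\cup\{e\}$.

*Step 3: the chain.* List the chain triples and the closing triple. The chain triples give
$$g(x_l)=-\tfrac12g(z_l)+O(E),\qquad g(z_{l+1})=\tfrac12g(z_l)+O(E).$$
In the strong variant the closing triple gives $g(z_1)=O(E)$. Summing a geometric series, we get $g=O(E)$ on $X\cup Z$.

In the weak variant with $E=0$, the closing triple gives $0=g(x_d)+g(z_{d-2})=7\cdot2^{-d}g(z_1)$. So $g=0$ on $X\cup Z$.

*Step 4: the slope.* List $(2e,e,f)$, which gives $g(2e)=O(E)$. Now
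$$y(2e)-2y(e)=BK/3+O(E).$$
Thus $BK=O(E)$, and so $y=O(E)$ on $S$. In the weak variant this step is applied with $E=0$. □

**Theorem 5.5** *In both variants, $\xi^v$ is a facet for every choice (6). In the strong variant, $\varepsilon(\xi^v)=\Omega(1/K^2)$.*

*Proof* Write $\xi=\xi^v$. List the images under $a$ of the triples in $\mathcal T$, the packing $\{a(e),a(e),n-2a(e)\}$, and the level packings. These $O(K)$ packings are tight for $\xi$.

For $\eta\in Q\cup\{\lambda\}$, put $y(u)=\eta_{a(u)}-\xi_{a(u)}$. For $T\in\mathcal T$, the number $|y(T)|$ is the slack of the corresponding packing. Also
$$y(2e)-2y(e)=\bigl(\eta_{2a(e)}-2\eta_{a(e)}\bigr)-\bigl(\eta_{2a(e)}-\eta_{a(2e)}\bigr).$$
The first bracket is the slack of $\{a(e),a(e),n-2a(e)\}$. The second lies between 0 and the slack of the level packing of step $2e$. So Lemma 5.4 applies with $E=E(\eta)$.

By that lemma and (L), $E(\eta)=0$ implies $\eta=\xi$. Thus $\xi$ is the unique minimizer of an affine function on $Q$, and so it is a facet.

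In the strong variant we also get $\|\eta-\xi\|_\infty=O(E(\eta))$. Apply Lemma 2.3 with $L=O(1)$, $N=O(K)$ and $\sigma=\Omega(1/K)$. □

## 6 Weak 1/k-facets

**Theorem 6.1** *For every sufficiently large $k$ and all $n\ge n_0(k)$, the polytope $P_n$ has a $1/k$-facet with $\varepsilon\le2^{-k/500}$.*

*Proof* Take $\xi=\xi^v$ in the weak variant with $K=k$, so that $v(u)=u/K$. Both 3 and 5 are differences of points of $X$. Hence $\xi$ is a $1/k$-facet.

Define $\Delta(z_l)=2^{1-l}$ and $\Delta(x_l)=-2^{-l}$, and let $\Delta=0$ elsewhere on $S$. Then $|\Delta|\le1$. We have $\Delta(T)=0$ for all basic triples except possibly the closing triple and $(2e,e,f)$. For these two, $|\Delta(T)|\le2^{9-d}$. Put
$$\mu=\frac{2^{9-d}}{3K},\qquad y^\pm(u)=\frac{u\pm\Delta(u)/3}{K(1+\mu)}.$$
By the last assertion of Lemma 5.2, both $y^+$ and $y^-$ satisfy the hypotheses of Lemma 5.3. So $\xi^{y^+}$ and $\xi^{y^-}$ lie in $Q$. Their average $\bar\xi$ equals $\xi/(1+\mu)$ below $n/2$ and is at least $\xi$ elsewhere.

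Write both vectors as convex combinations of facets, and let $\beta$ be the weight of $\xi$ in $\xi^{y^-}$. The coordinate $a(z_1)$ gives $\beta z_1\le z_1-1/3$, so $\beta\le1-1/K$. Hence $\bar\xi$ is a convex combination of facets in which $\xi$ has weight at most $1-1/(2K)$.

For an optimal $t$ in (1), it follows that
$$\frac{1+\varepsilon}{1+\mu}\le\bar\xi t\le1+\varepsilon-\frac{\varepsilon}{2K}.$$
Therefore $\varepsilon\le2K(1+\varepsilon)\mu\le2^{10-d}\le2^{19-k/480}$. This is at most $2^{-k/500}$ for large $k$. □

## 7 Strong 1/k-facets with large k

**Theorem 7.1** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $\kappa$, the interval $[\kappa,\kappa^2]$ contains both an even and an odd $k$ such that, for all $n\ge n_0(k)$, the polytope $P_n$ has a $1/k$-facet with $\varepsilon\ge c/(\ln k)^2$.*

*Proof* We determine the denominator $k$ of $\xi^v$ in the strong variant.

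Suppose $7\mid K$. Then $\theta(f)=0$ and $v=w/K$. The number $2^{d+1}w(x_d)$ is odd. So $k$ is a multiple of $2^{d+1}$ and a divisor of $2^{d+1}K$.

Suppose $K\equiv4\pmod7$. Then $r\equiv6\pmod 7$, so the $x_l$ of class 1 are multiples of 7. Among nine consecutive admissible values of $d$, one therefore allows the choice $f=x_d$. With this choice,
$$v(u)=\frac{2^{d+1}w(u)+1}{D},\qquad D=2^{d+1}K+3.$$
The numerators are integers, so $k$ divides the odd number $D$. The values of consecutive points of $R$ differ by $7\cdot2^{d+1}/D$, so $D$ divides $7k$.

In both cases $2^d\le k\le2^{d+2}K$. Take the least $K$ in the required residue class with $K/480-9\ge\log_2\kappa$. Then $\kappa\le k\le\kappa^2$ and $K=O(\ln k)$. Theorem 5.5 gives the bound on $\varepsilon$. □

The same arguments count the strong facets.

**Theorem 7.2** *There is an absolute constant $c>0$ such that, for every sufficiently small $\delta>0$ and all $n\ge n_0(\delta)$,*
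$$n^{c/\sqrt\delta}\le\#\{\text{facets }\xi\text{ of }P_n:\ \varepsilon(\xi)\ge\delta\}\le n^{3\sqrt{\ln(2/\delta)/\delta}}.$$

*Proof* A facet is determined by its atoms and their values. Indeed, every other index $2\le i<n/2$ satisfies $\xi_i=\max_{0<h<i}(\xi_h+\xi_{i-h})$.

If $\varepsilon(\xi)\ge\delta$, Lemma 4.2 allows at most $2\sqrt{\ln(2/\delta)/\delta}$ atoms. By (4), their values lie in a finite set that depends only on $\delta$. This proves the upper bound for large $n$.

For the lower bound, choose $K=\Theta(\delta^{-1/2})$ so that Theorem 5.5 gives $\varepsilon\ge\delta$ in the strong variant. There are at least $\lfloor\gamma n\rfloor^{|S|}$ choices in (6), and they give distinct facets. Since $|S|\ge|R|\ge K/100$, the bound follows. □

Finally, we compare facets with different denominators.

**Corollary 7.3** *Let $k$ be sufficiently large.*

*(a) If $k'\ge\exp(2^{k/3})$, then every $1/k$-facet has a larger gap than every $1/k'$-facet.*

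*(b) There is a $k'\ge\exp(2^{k/1001})$ such that, for all large $n$, some $1/k$-facet of $P_n$ has a smaller gap than some $1/k'$-facet of $P_n$.*

*Proof* In (a), Theorem 4.3 gives $\varepsilon=O(k^32^{-2k/3})$ for the $1/k'$-facet. This is below the bound of Theorem 3.1 because $2^{2/3}>5^{1/4}$.

For (b), apply Theorem 7.1 with $\kappa=\exp(2^{k/1001})$. It gives a $1/k'$-facet with $\varepsilon=\Omega(2^{-2k/1001})$, which exceeds the bound $2^{-k/500}$ of Theorem 6.1. □
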